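\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}

\title{Uniform rates of classification in general metric spaces:\\ a converse theorem for the nearest neighbor rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study binary classification in an arbitrary separable metric space, with a Lipschitz regression function and a margin parameter $\alpha\in[0,1]$. Let $\delta_n(\mu)$ be the minimax excess risk when the law $\mu$ of the observations is \textit{known}. We prove that one nearest neighbor rule, which knows neither $\mu$ nor $\alpha$, has excess risk at most
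$C\big(n^{-1/(2+\alpha)}+\sum_{j\ge1}\delta_{2^jn}(\mu)^{1/(1+\alpha)}\big)^{1+\alpha}$,
where $C$ depends neither on $\mu$ nor on the space. Hence, on every family of marginal laws, this rule attains each polynomial rate, up to the parametric one, that any procedure attains. This yields a necessary and sufficient small ball condition for such a rate. For slower rates, we find the exact threshold. A rate $a_n^{1+\alpha}$ with known marginal guarantees uniform consistency with unknown marginal if and only if $\sum a_n/n<\infty$. The restriction $\alpha\le1$ cannot be removed.
\end{abstract}

\section{Introduction}

In supervised classification, a label $Y\in\{0,1\}$ has to be guessed from an observation $X$, with the help of $n$ labeled examples. The nearest neighbor rule needs nothing more than a distance between observations, and it is consistent for every distribution on $\RR^d$ \cite{Sto77}. Its speed of convergence depends on the regression function $\eta(x)=\EE[Y\mid X=x]$, and also on the law $\mu$ of $X$.

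Gadat, Klein and Marteau \cite{GKM16} asked which conditions on $\mu$ are necessary and sufficient for a uniform rate, when $\eta$ is Lipschitz and satisfies a margin condition. For densities on $\RR^d$, they proposed a Minimal Mass Assumption and a Tail Assumption. Under both, a nearest neighbor rule tuned with the density is minimax up to a logarithm. If either one is deleted, the enlarged class admits no uniformly consistent rule. This leaves the converse open. If a \textit{given} family of marginal laws can be learned at some rate, by any method, must it obey conditions of this kind? Does the nearest neighbor rule then reach that rate?

The related literature falls into three groups.
\begin{itemize}
\item \textit{Sufficient conditions.} Rates in metric spaces are derived from covering numbers or small ball probabilities in \cite{KP95,BCG10,CD14,GW21}. Vanishing densities are handled by a local number of neighbors in \cite{CBS20,ZL21}, and the assumptions of \cite{GKM16} are carried over to metric spaces in \cite{RK19}. The accompanying minimax lower bounds select an unfavorable marginal within a class.
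\item \textit{Lower bounds for a prescribed marginal.} The closest results concern regression. Kpotufe \cite{Kpo11} obtains a lower bound for doubling measures. Gaïffas \cite{Gai05} and Schmidt-Hieber and Zamolodtchikov \cite{SZ24} identify design-dependent rates on the line, and Mas \cite{Mas12} treats the risk at one point for functional data. These bounds are pointwise, or they use finite dimensionality.
\item \textit{Consistency without rates.} The spaces in which the nearest neighbor rule is universally consistent are now characterized \cite{CG06,Pes25}, and other rules are universally consistent in all separable spaces \cite{HKSW21}. These statements are not uniform over distributions.
\end{itemize}

The obstacle to a general converse is concentration of measure \cite{GM83}. In high dimension, balls may have negligible mass while all Lipschitz functions are almost constant. Classification is then easy although no observation has a close neighbor. We show that such an advantage is always paid for at larger sample sizes. There are three contributions.

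\paragraph{A converse inequality.} Let $\delta_n(\mu)$ be the minimax excess risk for a statistician who knows $\mu$, and let $\alpha\in[0,1]$ be the margin parameter. In every separable metric space, a nearest neighbor rule $\hat\Phi_n$ that ignores $\mu$ satisfies
\begin{equation}\label{eq:main}
\mathcal R(\hat\Phi_n)-\mathcal R(\Phi^*)\le C\Big(n^{-\frac1{2+\alpha}}+\sum_{j\ge1}\delta_{2^jn}(\mu)^{\frac1{1+\alpha}}\Big)^{1+\alpha}.
\end{equation}
Here $\mathcal R$ is the probability of error, $\Phi^*$ is the Bayes classifier, and $C$ depends only on the constant in the margin condition. No assumption is made on $\mu$.

\paragraph{A necessary and sufficient condition.} For every family of marginal laws and every $D\ge\alpha$, some procedure attains the rate $n^{-(1+\alpha)/(2+D)}$ if and only if $\hat\Phi_n$ does, and this happens if and only if a small ball condition holds. In particular, a polynomial rate \textit{implies} a finite dimension and a version of the two assumptions of \cite{GKM16}. Unlabeled data, whose value is discussed in \cite{SNZ08,GBB19}, cannot make such a rate attainable if it was not attainable already.

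\paragraph{Lower bounds.} The series in \eqref{eq:main} cannot be avoided by any rule that ignores $\mu$. When it diverges, uniform consistency may be impossible. For logarithmic rates, it gives the exact price of not knowing $\mu$. For $\alpha>1$, the converse already fails in the plane.

\medskip
Section \ref{s:model} introduces the model, the rule and the small ball condition. Section \ref{s:poly} contains the converse inequality and treats polynomial rates, while Section \ref{s:gen} treats slower ones. All theorems are proved in Appendix \ref{s:proofs}.

Throughout, $(\Omega,\rho)$ is a separable metric space, $B(x,t)$ is the open ball, and $\mu$ is a Borel probability measure. The members of a family $\cM$ of marginal laws may live on different spaces. We write $u_n\lesssim v_n$ if $u_n\le Cv_n$ for a constant that depends neither on $n$ nor on the member of the family, and $u_n\asymp v_n$ if the reverse also holds.

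\section{Statistical framework and nearest neighbor classifier}\label{s:model}

\subsection{The classification problem}

The pairs $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ are i.i.d.\ in $\Omega\times\{0,1\}$. Their law is described by $\mu$ and by $f=2\eta-1$. A classifier $\Phi_n$ is a measurable, possibly randomized, function of the sample and of $X$. Its risk is $\mathcal R(\Phi_n)=\PP(\Phi_n(X)\ne Y)$. With $\Phi^*=\mathbf 1_{\{f>0\}}$, the excess risk is
\begin{equation}\label{eq:excess}
\mathcal R(\Phi_n)-\mathcal R(\Phi^*)=\EE\big[|f(X)|\,\mathbf 1_{\{\Phi_n(X)\ne\Phi^*(X)\}}\big].
\end{equation}
For the set $\cF_\alpha(\mu)$ defined in Section \ref{s:base}, we put
$$
\cE(\Phi_n,\mu)=\sup_{f\in\cF_\alpha(\mu)}\big[\mathcal R(\Phi_n)-\mathcal R(\Phi^*)\big],
\qquad
\delta_n(\mu)=\inf_{\Phi_n}\cE(\Phi_n,\mu).
$$
The infimum is taken after $\mu$ has been fixed. Thus $\delta_n(\mu)$ is also a lower bound for semi-supervised procedures, whatever the number of unlabeled observations.

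\subsection{The nearest neighbor rule}

Let $(X_{(i)}(x),Y_{(i)}(x))_{i\le n}$ be the sample sorted by increasing distance to $x$, with ties broken by index. The $k$-nearest neighbor classifier $\Phi_{n,k}(x)$ equals $1$ when $\sum_{i\le k}Y_{(i)}(x)>k/2$, and $0$ otherwise. We use
\begin{equation}\label{eq:rule}
\hat\Phi_n(x)=\Phi_{n,\hat k(x)}(x),\qquad
\hat k(x)=\max\big\{k\le n:\ \rho(x,X_{(k)}(x))\le k^{-1/2}\big\},
\end{equation}
with $\hat k(x)=1$ if the set is empty. This balance of bias and variance is, up to a logarithm, the one of \cite{Kpo11}. It is a data-driven counterpart of the sliced rule of \cite{GKM16}.

\subsection{Baseline assumptions}\label{s:base}

\paragraph{Assumption A1} (Smoothness) \textit{The function $f:\Omega\to[-1,1]$ is $1$-Lipschitz.}

\medskip
The value $1$ is a normalization. If $|\eta(x)-\eta(y)|\le L\rho_0(x,y)^\beta$ for a metric $\rho_0$ and $\beta\le1$, then A1 holds for the metric $\rho=2L\rho_0^\beta$.

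\paragraph{Assumption A2} (Margin) \textit{For all $t>0$, $\mu(0<|f|\le t)\le C_0t^\alpha$.}

\medskip
This is the margin condition as used in \cite{AT07}. The constant $C_0\ge1$ is fixed, so A2 is void for $\alpha=0$. We denote by $\cF_\alpha(\mu)$ the set of functions satisfying A1 and A2. Except in Theorem \ref{th:non}, $ii)$, we take $\alpha\in[0,1]$. This range contains all the location models of \cite{GKM16}.

\subsection{The Mass Assumption}

The scale at which the sample is informative around $x$ is
$$
r_n(x)=\max\big\{t\in(0,1]:\ n\,t^2\mu(B(x,t))\le1\big\}.
$$
This is a version of the spread function of \cite{Gai05,SZ24}. The maximum exists by left continuity. The function $r_n$ is $1$-Lipschitz, because $B(y,t-\rho(x,y))\subset B(x,t)$. We summarize it by one number.

\begin{defi}
The resolution $\epsilon_n(\mu)$ is the smallest $\epsilon>0$ such that
\begin{equation}\label{eq:res}
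\int b\,d\mu\le\epsilon\,\mu(b>0)+\epsilon^{1+\alpha}
\end{equation}
for every $1$-Lipschitz function $b$ with $0\le b\le r_n$.
\end{defi}

We always have $\epsilon_n(\mu)\le1$. The choice $b=r_n$ and the bound $b\le\epsilon\mathbf 1_{\{b>0\}}+(r_n-\epsilon)_+$ give
\begin{equation}\label{eq:sandwich}
\tfrac12\,\EE\, r_n(X)\le\epsilon_n(\mu)\le\inf\big\{\epsilon>0:\ \EE(r_n(X)-\epsilon)_+\le\epsilon^{1+\alpha}\big\}.
\end{equation}
For $\alpha=0$, the resolution is therefore $\EE\, r_n(X)$ up to a factor $2$. For $\alpha>0$, it gives more weight to the points with large $r_n$, that is, to the tail of $\mu$.

\paragraph{Assumption A3$(D)$} (Mass Assumption) \textit{The family $\cM$ satisfies $\sup_{\mu\in\cM}\epsilon_n(\mu)\lesssim n^{-1/(2+D)}$.}

\begin{ex}
Suppose that, uniformly over $\mu\in\cM$,
\begin{equation}\label{eq:mt}
\mu\big\{x:\ \mu(B(x,t))\le\lambda t^d\big\}\le C\lambda^g\qquad\forall\, t,\lambda\in(0,1].
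\end{equation}
Then $\mu(r_n\ge t)\lesssim(nt^{2+d})^{-g}$. If $g>1/(2+d)$, integration gives $\EE(r_n(X)-\epsilon)_+\lesssim\epsilon\,(n\epsilon^{2+d})^{-g}$. By \eqref{eq:sandwich}, A3$(D)$ holds with $D=d+\alpha/g$. Here are two instances.
\begin{itemize}
\item Let $\mu$ have a density $p$ on $\RR^d$. The assumptions of \cite{GKM16}, with uniform constants and a power tail, read $\mu(B(x,t))\ge\kappa p(x)t^d$ for $t\le t_0$ and $\mu(p<\lambda)\lesssim\lambda^g$. They imply \eqref{eq:mt}.
\item Let $\Omega$ be covered by $Ct^{-d}$ balls of radius $t/2$, for each $t\le1$. Every ball of the cover that meets the set in \eqref{eq:mt} has mass at most $\lambda t^d$. So every $\mu$ on $\Omega$ satisfies \eqref{eq:mt} with $g=1$.
\end{itemize}
\end{ex}

\section{Polynomial rates of convergence}\label{s:poly}

\subsection{An upper bound for the nearest neighbor rule}

\begin{theo}\label{th:up}
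There is a numerical constant $C$ such that, for every $(\Omega,\rho,\mu)$ and every $n\ge1$,
$$\cE(\hat\Phi_n,\mu)\le C\,C_0\,\epsilon_n(\mu)^{1+\alpha}.$$
\end{theo}

Under \eqref{eq:mt} with $g=1$, this gives the rate $n^{-(1+\alpha)/(2+\alpha+d)}$ of \cite{GKM16}. The pointwise estimate behind Theorem \ref{th:up} is standard. The reason for stating the bound through $\epsilon_n(\mu)$ is that this quantity admits a converse.

\subsection{The converse inequality}

One might hope that $\delta_n(\mu)\gtrsim\epsilon_n(\mu)^{1+\alpha}$ with a universal constant. This is false. Take $\alpha=0$ and the uniform law on the unit sphere of $\RR^d$. Then $r_n\equiv1$ as long as $n\le e^{d/8}$. However, $1$-Lipschitz functions have variance at most $1/(d-1)$, so a vote over the whole sample has excess risk $O(d^{-1/2}+n^{-1/2})$. Our main result shows that the comparison becomes true once all larger sample sizes are taken into account.

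\begin{theo}\label{th:conv}
There is a numerical constant $C$ such that, for every $(\Omega,\rho,\mu)$ and every $n\ge1$,
$$
\epsilon_n(\mu)\le C\Big(n^{-\frac1{2+\alpha}}+\sum_{j\ge1}\delta_{2^jn}(\mu)^{\frac1{1+\alpha}}\Big).
$$
Together with Theorem \ref{th:up}, this proves \eqref{eq:main}.
\end{theo}

The first term corresponds to the parametric rate $n^{-(1+\alpha)/(2+\alpha)}$. The series resembles those in the inverse theorems of approximation theory.

The usual lower bounds place independent bumps on disjoint balls. Without a bound on the dimension, these bumps may carry almost no mass. We start instead from a very fine set of centers and delete them in stages. Deleting a center raises the distance to the set of centers by a Lipschitz function, supported on one Voronoi cell. When no center can be deleted cheaply, these functions define a hard classification problem. The minimax risk thus controls the total cost of the deletions, and a few centers remain close to most of the mass.

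The procedure is a variant of the reverse greedy algorithm for the $k$-median problem \cite{CKY06}, and the effect of deleting one center is a familiar tool in quantization \cite{GLP12}. Random partitions \cite{LN05} also produce Lipschitz bumps, but with a loss governed by the growth of balls.

\subsection{A necessary and sufficient condition}

\begin{theo}\label{th:iff}
Let $\cM$ be any family of marginal laws and let $D\ge\alpha$. The following statements are equivalent.
\begin{itemize}
\item[i)] $\sup_{\mu\in\cM}\delta_n(\mu)\lesssim n^{-\frac{1+\alpha}{2+D}}$.
\item[ii)] $\sup_{\mu\in\cM}\cE(\hat\Phi_n,\mu)\lesssim n^{-\frac{1+\alpha}{2+D}}$.
\item[iii)] $\cM$ satisfies Assumption \textup{A3}$(D)$.
\end{itemize}
\end{theo}

Statement $i)$ allows a different classifier for each $\mu$, whereas $ii)$ uses a single rule. The family may consist of one law on a function space, or of laws on spaces of all finite dimensions. The next corollary shows in what form the assumptions of \cite{GKM16} are necessary.

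\begin{cor}\label{cor:mt}
If statement $i)$ holds for some $D\ge\alpha$, then $\cM$ satisfies \eqref{eq:mt} with $d=D$ and $g=1/(2+D)$. Conversely, if $\cM$ satisfies \eqref{eq:mt} for some $d\ge0$ and $g>0$, then $\hat\Phi_n$ converges at a polynomial rate, uniformly over $\cM$.
\end{cor}

Thus a uniform polynomial rate exists exactly when a minimal mass and tail condition holds in some finite dimension, with $\mu(B(x,t))/t^d$ in the role of the density.

\section{General rates of convergence}\label{s:gen}

\subsection{The summability condition}

We now turn to slower rates, which are typical of functional data. Call a sequence $a=(a_m)_{m\ge1}$ \textit{admissible} if it is nonincreasing and $m^{-1/8}\le a_m\le1$. We set
$$
\cM(a)=\big\{\mu:\ \delta_m(\mu)\le150\,C_0\,a_m^{1+\alpha}\ \ \forall m\ge1\big\},
\qquad
\bar a_n=\min\Big(1,\sum_{m>n}\frac{a_m}{m}\Big).
$$
The family $\cM(a)$ gathers all the laws, on all spaces, that can be learned at rate $a_m^{1+\alpha}$ when they are known. Any constant larger than $150$ would do as well.

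\begin{cor}\label{cor:cons}
If $a$ is admissible and $\sum a_m/m<\infty$, then $\sup_{\mu\in\cM(a)}\cE(\hat\Phi_n,\mu)\to0$. The same holds for the standard rule $\Phi_{n,k_n}$, whenever $k_n\to\infty$ and $k_n/n\to0$.
\end{cor}

\subsection{Non-consistency results}

Let $\Omega_\infty=\bigcup_d\RR^d$ be the space of finitely supported real sequences, with the supremum norm. Let $\cM_\infty(a)$ be the set of laws on $\Omega_\infty$ that belong to $\cM(a)$. The next result shows that both the summability condition and the restriction on $\alpha$ are needed.

\begin{theo}\label{th:non}
\begin{itemize}
\item[i)] Let $a$ be admissible with $\sum a_m/m=\infty$. There is a numerical constant $c>0$ such that, for all $n$,
$$\inf_{\Phi_n}\sup_{\mu\in\cM_\infty(a)}\cE(\Phi_n,\mu)\ge c.$$
\item[ii)] Let $\alpha>1$. There is a family $\cM$ of laws on the Euclidean plane such that, for all $n$,
$$
\sup_{\mu\in\cM}\delta_n(\mu)\lesssim n^{-\frac{1+\alpha}{2+\alpha}}
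\qquad\text{and}\qquad
\inf_{\Phi_n}\sup_{\mu\in\cM}\cE(\Phi_n,\mu)\ge\frac18.
$$
\end{itemize}
\end{theo}

Corollary \ref{cor:cons} and item $i)$ form a dichotomy. On $\cM(a)$, either the standard nearest neighbor rule is uniformly consistent, or no rule is. Item $ii)$ relies on clusters that the sample cannot resolve, a mechanism known from semi-supervised learning \cite{SNZ08}.

\subsection{Minimax rates with an unknown marginal}

\begin{theo}\label{th:price}
Let $a$ be admissible. With constants depending only on $C_0$, we have:
\begin{itemize}
\item[i)] \underline{Lower bound:} $\displaystyle\ \inf_{\Phi_n}\sup_{\mu\in\cM_\infty(a)}\cE(\Phi_n,\mu)\gtrsim\big(\bar a_{(20n)^4}\big)^{1+\alpha}$.
\item[ii)] \underline{Upper bound:} $\displaystyle\ \sup_{\mu\in\cM(a)}\cE(\hat\Phi_n,\mu)\lesssim\bar a_n^{\,1+\alpha}$.
\end{itemize}
If moreover $a_{m^2}\ge\theta a_m$ for some $\theta>0$ and all $m$, then for $n\ge2$
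$$
\inf_{\Phi_n}\sup_{\mu\in\cM_\infty(a)}\cE(\Phi_n,\mu)\asymp\sup_{\mu\in\cM(a)}\cE(\hat\Phi_n,\mu)\asymp\bar a_n^{\,1+\alpha},
$$
with constants depending only on $C_0$ and $\theta$.
\end{theo}

\subsection{Typical examples and remaining questions}

Table \ref{tab} illustrates these results for $\alpha=0$. For $\alpha\in(0,1]$, every rate is raised to the power $1+\alpha$, and the first line requires $D\ge\alpha$.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
Rate with $\mu$ known & Rate of $\hat\Phi_n$, with $\mu$ unknown\\
\hline
$n^{-1/(2+D)}$ & $n^{-1/(2+D)}$\\
$(\log n)^{-s}$, $s>1$ & $(\log n)^{1-s}$\\
$(\log n)^{-1}(\log\log n)^{-s}$, $s>1$ & $(\log\log n)^{1-s}$\\
$(\log n)^{-1}(\log\log n)^{-1}$ & no uniform consistency\\
\hline
\end{tabular}
\caption{The price of an unknown marginal. In the last three lines, no rule that ignores $\mu$ does better over the whole family.}\label{tab}
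\end{table}

Two questions are not settled here. For rates strictly between logarithmic and polynomial, the two bounds of Theorem \ref{th:price} need not match. Also, the lower bound uses the supremum norm, and we do not know whether the threshold is the same when only Euclidean norms are allowed.

\appendix
\section{Proofs}\label{s:proofs}

Integrals without a specified measure are taken with respect to $\mu$.

\subsection{Proofs of the lower bounds}

\subsubsection{Networks of bumps}

An \textit{$m$-network} is a finite family of $\frac12$-Lipschitz functions $\psi_i:\Omega\to[0,\frac12]$ such that the sets $\{\psi_i>0\}$ are disjoint and $\int\psi_i^2\le1/(8m)$ for each $i$. We write $\psi=\sum_i\psi_i$. The first lemma is Assouad's argument \cite{Ass83}.

\begin{lemma}\label{l:assouad}
If an $m$-network satisfies $\mu(0<\psi\le t)\le t^\alpha$ for all $t>0$, then $\delta_m(\mu)\ge\frac14\int\psi$.
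\end{lemma}

\begin{proof}
For a vector of signs $\sigma$, let $f_\sigma=\sum_i\sigma_i\psi_i$. At most two terms contribute to $f_\sigma(x)-f_\sigma(y)$, so $f_\sigma$ is $1$-Lipschitz. Since $|f_\sigma|=\psi$, we have $f_\sigma\in\cF_\alpha(\mu)$. If two sign vectors differ only at $i$, the Kullback--Leibler divergence between the laws of the $m$-sample is
$$
m\int\psi_i\log\frac{1+\psi_i}{1-\psi_i}\le4m\int\psi_i^2\le\frac12.
$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Hence, for uniform $\sigma$ and any $x$ with $\psi_i(x)>0$, every classifier disagrees with $\Phi^*(x)$ with probability at least $1/4$. We conclude with \eqref{eq:excess}.
\end{proof}

The second lemma applies to all networks, with no margin requirement. Define
\begin{equation}\label{eq:h}
h_m=\max\Big\{\big(512\,\delta_m(\mu)\big)^{\frac1{1+\alpha}},\ m^{-\frac1{2+\alpha}}\Big\}.
\end{equation}

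\begin{lemma}\label{l:net}
Every $m$-network satisfies $\int\psi\le3h_m\,\mu(\psi>0)+h_m^{1+\alpha}$.
\end{lemma}

\begin{proof}
Write $h=h_m$ and $v_i=\int(\psi_i-2h)_+$. Call $i$ \textit{tall} if $v_i\ge h\,\mu(\psi_i>0)$. Since $\int\psi_i\le2h\,\mu(\psi_i>0)+v_i$, we have
$$\int\psi\le3h\,\mu(\psi>0)+\sum_{i\text{ tall}}v_i.$$
Suppose, for a contradiction, that the last sum exceeds $h^{1+\alpha}$.

\textit{Selection of bumps.} The inequality $(y-2h)_+\le y^2/(8h)$ and the bound $1/m\le h^{2+\alpha}$ give $v_i\le1/(64mh)\le h^{1+\alpha}/64$. We can therefore select a set $I$ of tall indices such that
$$\frac{h^{1+\alpha}}{64}\le v:=\sum_{i\in I}v_i\le\frac{h^{1+\alpha}}{32}.$$
Let $\psi_I=\sum_{i\in I}\psi_i$ and $p=\mu(\psi_I>0)$. As the indices are tall, $0<p\le v/h\le h^\alpha/32$.

\textit{Margin condition.} Let $\nu$ be the restriction to $(0,\infty)$ of the law of $\psi_I(X)$. Its mass is $p$. By the Hardy--Littlewood weak type inequality on the line, the set of $u$ such that $\sup_{t>0}\nu((u,u+t])/t>s$ has Lebesgue measure at most $2p/s$. Taking $s=4p/h$, we find $u\in[h,2h]$ outside this set. For all $t>0$,
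$$
\mu\big(0<(\psi_I-u)_+\le t\big)\le4p\min(1,t/h)\le4p\,(t/h)^\alpha\le t^\alpha.
$$
The second inequality uses $\alpha\le1$.

\textit{Conclusion.} The functions $(\psi_i-u)_+$, $i\in I$, form an $m$-network whose sum is $(\psi_I-u)_+$. Lemma \ref{l:assouad} gives $\delta_m(\mu)\ge v/4\ge h^{1+\alpha}/256$, which contradicts \eqref{eq:h}.
\end{proof}

\subsubsection{Proof of Theorem \ref{th:conv}}

Fix a $1$-Lipschitz function $b$ with $0\le b\le r_n$, and let $U=\{b>0\}$. For a finite set $Z\subset U$, with the convention $\rho(x,\emptyset)=\infty$, define
$$
u_Z(x)=\min\big(b(x)/2,\ \rho(x,Z)\big),\qquad
P(Z)=\sum_{z\in Z}\frac1{b(z)},\qquad
E_m(Z)=\int u_Z+\frac{P(Z)}m.
$$
Thus $E_m$ is a quantization error, plus a price for each center. Since $b$ is $1$-Lipschitz,
\begin{equation}\label{eq:near}
\rho(x,z)<b(x)/2\quad\Longrightarrow\quad\rho(x,z)<b(x)/2<b(z).
\end{equation}

\paragraph{Minoration of $E_n$.} By \eqref{eq:near}, we have $b/2-u_Z\le\sum_{z\in Z}b(z)\mathbf 1_{B(z,b(z))}$. Moreover, $b(z)\le r_n(z)$ implies $\mu(B(z,b(z)))\le1/(nb(z)^2)$. Integrating, we obtain for every $Z$
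\begin{equation}\label{eq:low}
\frac12\int b\le E_n(Z).
\end{equation}

\paragraph{Reduced sets yield networks.} For $z\in Z$, let $\varphi_z=u_{Z\setminus\{z\}}-u_Z$. This function is nonnegative and $2$-Lipschitz. If $\varphi_z(x)>0$, then $z$ is the unique point of $Z$ closest to $x$, and $\rho(x,z)<b(x)/2$. So the sets $\{\varphi_z>0\}$ are disjoint subsets of $U$, and \eqref{eq:near} gives $\varphi_z\le b(z)$.

Say that $Z$ is \textit{$m$-reduced} if $E_m(Z\setminus\{z\})>E_m(Z)$ for every $z\in Z$. Equivalently, $m\,b(z)\int\varphi_z>1$ for every $z\in Z$. In that case, put
$$\psi_z=\frac{\varphi_z}{4m\,b(z)\int\varphi_z}.$$
This function is $\frac12$-Lipschitz and bounded by $b(z)/4\le1/4$. Its integral is $1/(4mb(z))$, so that $\int\psi_z^2\le1/(16m)$. The $\psi_z$ thus form an $m$-network, and Lemma \ref{l:net} yields
\begin{equation}\label{eq:red}
\frac{P(Z)}m\le G_m:=12\,h_m\,\mu(U)+4\,h_m^{1+\alpha}\qquad\text{for every $m$-reduced }Z.
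\end{equation}

\paragraph{Deletion of the centers.} Let $m_j=2^jn$ and $\zeta>0$. Since $U$ is separable, dominated convergence provides a finite $Z_*\subset U$ with $\int u_{Z_*}\le\zeta$. Choose $J$ such that $P(Z_*)/m_J\le\zeta$, and set $Z_{J+1}=Z_*$.

For $j=J,J-1,\dots,0$, we build $Z_j$ from $Z_{j+1}$ by deleting points one at a time, as long as some deletion does not increase $E_{m_j}$. The resulting set $Z_j$, possibly empty, is $m_j$-reduced, and $E_{m_j}(Z_j)\le E_{m_j}(Z_{j+1})$. In particular, $E_{m_J}(Z_J)\le2\zeta$. For $j<J$, the identity $1/m_j=2/m_{j+1}$ and \eqref{eq:red} give
$$
E_{m_j}(Z_j)\le E_{m_{j+1}}(Z_{j+1})+\frac{P(Z_{j+1})}{m_{j+1}}\le E_{m_{j+1}}(Z_{j+1})+G_{m_{j+1}}.
$$
Summing over $j$, we get $E_n(Z_0)\le2\zeta+\sum_{j\ge1}G_{m_j}$.

\paragraph{Final bound.} We apply \eqref{eq:low} to $Z_0$ and let $\zeta\to0$. With $H=\sum_{j\ge1}h_{m_j}$, which we may assume finite,
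$$
\int b\le24H\,\mu(U)+8\sum_{j\ge1}h_{m_j}^{1+\alpha}\le24H\,\mu(b>0)+(24H)^{1+\alpha}.
$$
Since $b$ was arbitrary, $\epsilon_n(\mu)\le24H$. Finally, $\sum_{j\ge1}2^{-j/3}\le4$, so that
$$H\le512\sum_{j\ge1}\delta_{2^jn}(\mu)^{\frac1{1+\alpha}}+4n^{-\frac1{2+\alpha}}.\eqno\square$$

\subsubsection{Proof of Theorem \ref{th:price}, $i)$ and of Theorem \ref{th:non}, $i)$}

The second statement follows from the first, because $\bar a\equiv1$ when the series diverges. We build two copies of a product of expander graphs. Lipschitz functions concentrate on each copy, but without knowing $\mu$ one cannot tell to which copy a new point belongs.

We use the Margulis--Gabber--Galil graphs \cite[Theorem 8.2]{HLW06}. For every $q$, there is an $8$-regular multigraph on $(\mathbb Z/q\mathbb Z)^2$ whose second adjacency eigenvalue is at most $5\sqrt2$. Hence it is connected and, if $(V,V')$ is a uniform oriented edge, every function $\phi$ satisfies
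\begin{equation}\label{eq:poinc}
\mathrm{Var}\,\phi(V)\le5\,\EE\big(\phi(V)-\phi(V')\big)^2.
\end{equation}

\paragraph{The product graph.} Let $j_1=\lceil\log_2(5n)\rceil$ and $J>j_1$. For $1\le j\le J$, let $w_j$ be the largest power of $2$ not exceeding $a_{16^{\max(j,j_1)}}$. Split $\{1,\dots,J\}$ into the maximal intervals $I$ on which $w_j$ takes a constant value $w_I$. The $w_I$ are distinct powers of $2$, the largest being $w_1=\dots=w_{j_1}$.

Let $G_I$ be the above graph with $4^{|I|}$ vertices, and let $d_I$ be its graph distance. We equip $G=\prod_IG_I$ with the metric $\rho_G=\sum_Iw_Id_I$, and set
$$\tau=\min\Big(1,\ \frac14\sum_{j_1<j\le J}w_j\Big).$$
For $j>j_1$, we have $\sum_{16^j\le m<16^{j+1}}a_m/m\le3a_{16^j}\le6w_j$. Also $16^{j_1+1}\le(20n)^4$. We can thus fix $J$ so large that
\begin{equation}\label{eq:tau}
\tau\ge\bar a_{(20n)^4}/48.
\end{equation}

\paragraph{Random points are far apart.} Let $g,g'$ be independent and uniform on $G$. The variables $\Delta_I=(|I|-2d_I(g_I,g'_I))_+$ are independent. A ball of radius $t$ in $G_I$ has at most $9^t$ vertices, so $\PP(\Delta_I\ge k)\le4^{-k}$ for $k\ge1$, and $\EE\,2^{\Delta_I}\le3/2$. By Jensen's inequality and $\sum_Iw_I\le2w_1$,
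$$\EE\,2^{\sum_Iw_I\Delta_I/w_1}\le\prod_I(3/2)^{w_I/w_1}\le9/4.$$
By Markov's inequality, $\sum_Iw_I\Delta_I\le j_1w_1$ with probability at least $1-1/(2n)$. On this event, $2\rho_G(g,g')\ge\sum_{j\le J}w_j-j_1w_1\ge4\tau$. Therefore
\begin{equation}\label{eq:far}
\PP\big(\rho_G(g,g')<2\tau\big)\le\frac1{2n}.
\end{equation}

\paragraph{The law of $(X,Y)$.} Let $S=(G\times\{-1,1\})\cup\{*\}$. Two points $(g,\sigma)$ and $(g',\sigma)$ of the same copy are at distance $\min(\rho_G(g,g'),\tau)$. All other pairs of distinct points are at distance $\tau$. This defines a metric $\rho$ on $S$. The measure $\mu$ spreads the mass $(\tau/2)^\alpha$ uniformly over $G\times\{-1,1\}$ and puts the rest on $*$. The function given by $f_0(g,\sigma)=\sigma\tau/2$ and $f_0(*)=0$ satisfies A1 and A2.

For a bijection $\pi:\{1,\dots,|S|\}\to S$, the map $\iota_\pi(x)=(\rho(x,\pi(i)))_{i\le|S|}$ is an isometric embedding of $S$ into $\Omega_\infty$. Let $\mu_\pi$ be the image of $\mu$. By McShane's extension and a truncation, $f_0\circ\iota_\pi^{-1}$ extends to an element of $\cF_\alpha(\mu_\pi)$.

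\paragraph{Each $\mu_\pi$ belongs to $\cM_\infty(a)$.} Since $\mu_\pi$ is known here, we may work on $S$. Fix $m\ge1$ and $f\in\cF_\alpha(\mu)$, and let $j\ge0$ satisfy $16^j\le m<16^{j+1}$. Partition $S$ into cells by fixing $\sigma$ and all coordinates $g_I$ with $I\subset\{1,\dots,j\}$, the point $*$ forming its own cell. There are at most $2\cdot4^j+1\le3\sqrt m$ cells. Each remaining coordinate has $w_I\le a_{16^{j+1}}\le a_m$, so the sum of the corresponding $w_I^2$ is at most $4a_m^2/3$.

Let $\nu$ be the uniform law on a cell, and let $\phi\ge0$ be $1$-Lipschitz with $\nu(\phi>0)\le1/2$. An edge contributes to \eqref{eq:poinc} only if $\phi>0$ at one of its endpoints. Tensorization of the variance therefore gives
$$\mathrm{Var}_\nu\,\phi\le5\cdot\tfrac43a_m^2\cdot2\,\nu(\phi>0)\le14\,a_m^2\,\nu(\phi>0).$$
By Cauchy--Schwarz, $(\int\phi\,d\nu)^2\le\nu(\phi>0)\int\phi^2d\nu$. This implies first $\int\phi^2d\nu\le2\,\mathrm{Var}_\nu\,\phi$, and then
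\begin{equation}\label{eq:fk}
\int\phi\,d\nu\le6\,a_m\,\nu(\phi>0).
\end{equation}

In each cell, one of $f_+$ and $f_-$ is positive on at most half of the points. Call it $\phi$, and predict the opposite sign on the whole cell. This classifier is constant on cells and has excess risk $e=\int\phi$. By \eqref{eq:fk} and A2, for all $t>0$,
$$e\le6a_m\,\mu(\phi>0)\le6a_m\,(C_0t^\alpha+e/t).$$
The choice $t=12a_m$ gives $e\le144\,C_0\,a_m^{1+\alpha}$.

Now take a majority vote of the $m$ observations in each cell $A$. Compared with the best classifier that is constant on cells, the additional risk is at most
$$
\sum_A\EE\Big|\frac1m\sum_{i\le m}(2Y_i-1)\mathbf 1_A(X_i)-\int_Af\Big|\le\sum_A\sqrt{\frac{\mu(A)}m}\le2m^{-1/4}\le2a_m^{1+\alpha}.
$$
Hence $\delta_m(\mu_\pi)\le150\,C_0\,a_m^{1+\alpha}$.

\paragraph{Minoration of the risk.} Draw the sample $(x_i,Y_i)_{i\le n}$ and the new point $x_0$ on $S$, according to $(\mu,f_0)$. Draw $\pi$ uniformly and independently. The classifier receives the labels and the vectors $\iota_\pi(x_i)$, $0\le i\le n$.

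Consider the event that $x_0=(g_0,\sigma_0)\ne*$ and that each $x_i$, $i\ge1$, is either $*$ or a point $(g_i,\sigma_i)$ with $\rho_G(g_i,g_0)\ge2\tau$. By \eqref{eq:far}, its probability is at least $\frac12(\tau/2)^\alpha$. We condition on this event, on the sample and on $g_0$. The sign $\sigma_0$ remains uniform.

Let $T$ be the involution of $S$ that exchanges $(g,1)$ and $(g,-1)$ when $\rho_G(g,g_0)<\tau$, and fixes all other points. The points moved by $T$ are at distance $\tau$ from the whole sample. The fixed points are at distance $\tau$ from both $(g_0,1)$ and $(g_0,-1)$. It follows that
$$
\iota_{T\circ\pi}(x_i)=\iota_\pi(x_i)\quad(1\le i\le n),
\qquad
\iota_{T\circ\pi}(g_0,\sigma)=\iota_\pi(g_0,-\sigma).
$$
Since $T\circ\pi$ is uniform, the input of the classifier has the same law for both values of $\sigma_0$. So the classifier disagrees with $\Phi^*$ with conditional probability $1/2$. By \eqref{eq:excess}, its excess risk averaged over $\pi$ is at least $\frac14(\tau/2)^{1+\alpha}$. We conclude with \eqref{eq:tau}.\hfill$\square$

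\subsubsection{Proof of Theorem \ref{th:non}, $ii)$}

For $n\ge1$ and $\sigma\in\{-1,1\}^{4n}$, we define two interlocking combs. The set $\Gamma_\pm$ is the union of $[0,8n]\times\{\pm2\}$ and of the vertical segments from $(2i,0)$ to $(2i,\pm2)$, over the indices $i$ with $\sigma_i=\pm1$. Each comb is connected, and they are at distance at least $2$ from each other. The law $\mu_\sigma$ is the mixture of the uniform law on the points $(2i,0)$, with weight $1-1/(4n)$, and of the normalized length measure on $\Gamma_+\cup\Gamma_-$. Let $\cM$ consist of all these laws, for all $n$.

\paragraph{Unknown marginal.} There is $f\in\cF_\alpha(\mu_\sigma)$ equal to $\pm1$ on $\Gamma_\pm$. Draw $\sigma$ uniformly. With probability at least $1-\frac{n+1}{4n}-\frac14\ge\frac14$, all of $X,X_1,\dots,X_n$ come from the atomic part and $X$ differs from every $X_i$. The sign $f(X)$ is then uniform and independent of the data. So the excess risk is at least $1/8$.

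\paragraph{Known marginal.} Let $f\in\cF_\alpha(\mu_\sigma)$ and let $\Gamma$ be a comb on which $f$ is not identically zero. Then $f$ has no zero on $\Gamma$. Otherwise, follow a simple path in $\Gamma$ from a point where $f\ne0$ to the first zero. Its final portion of length $t$ shows that $\mu_\sigma(0<|f|\le t)\ge c_nt$ for small $t$, which contradicts A2 since $\alpha>1$.

Thus $f$ has a constant sign on $\Gamma$. Let $v=\int_\Gamma|f|\,d\mu_\sigma$. Applying A2 with $t=v^{1/(1+\alpha)}$ gives $\mu_\sigma(\Gamma)\le C_0t^\alpha+v/t\le2C_0v^{\alpha/(1+\alpha)}$. By Chebyshev's inequality, with a sample of size $m$, a majority vote on $\Gamma$ contributes at most
$$
v\min\Big(1,\frac{\mu_\sigma(\Gamma)}{mv^2}\Big)\le2C_0\min\Big(v,\ \frac{v^{-1/(1+\alpha)}}m\Big)\le2C_0\,m^{-\frac{1+\alpha}{2+\alpha}}
$$
to the excess risk. It remains to add the contributions of the two combs.\hfill$\square$

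\subsection{Proof of Theorem \ref{th:up}}

Let $f\in\cF_\alpha(\mu)$, $\epsilon=\epsilon_n(\mu)$ and $b=\min(|f|,r_n)$. Define
$$V=\int_{f\ne0}\frac{b^3}{f^2},\qquad Q=\int_{f\ne0}\frac{b^2}{f^2}.$$
Both are at most $1$. The function $y\mapsto y^3e^{-y^2/64}$ is bounded on $\RR_+$. Hence, by \eqref{eq:excess} and Lemma \ref{l:point} below, the excess risk of $\hat\Phi_n$ is at most a numerical constant times $V$.

\paragraph{Use of the resolution.} For $\theta\in[0,1]$, the function $\frac12(b-\theta|f|)_+$ is $1$-Lipschitz and lies between $0$ and $r_n$. We apply \eqref{eq:res} to it, multiply by $\theta$ and integrate over $[0,1]$. Where $f\ne0$,
$$
\int_0^1(b-\theta|f|)_+\,\theta\,d\theta=\frac{b^3}{6f^2},
\qquad
\int_0^1\mathbf 1_{\{b>\theta|f|\}}\,\theta\,d\theta=\frac{b^2}{2f^2},
$$
and both integrals vanish where $f=0$. We obtain $V\le6\epsilon Q+6\epsilon^{1+\alpha}$.

\paragraph{Use of the margin.} Let $s=12\epsilon$. Separating the cases $b>s$ and $b\le s$, we get
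$$
Q\le\frac Vs+\int_{f\ne0}\min\Big(1,\frac{s^2}{f^2}\Big)
\le\frac Vs+\int_0^1C_0\Big(\frac s{\sqrt u}\Big)^\alpha du
\le\frac Vs+2C_0s^\alpha.
$$
Therefore $V\le V/2+(144C_0+6)\epsilon^{1+\alpha}$, so that $V\le300\,C_0\,\epsilon^{1+\alpha}$.\hfill$\square$

\subsection{Proofs of the remaining statements}

\begin{proof}[Proof of Theorem \ref{th:iff}]
Theorem \ref{th:up} shows that $iii)$ implies $ii)$, and $ii)$ implies $i)$ by definition of $\delta_n$. Under $i)$, the series in Theorem \ref{th:conv} is bounded by a geometric one, whose sum is of order $n^{-1/(2+D)}$. Since $D\ge\alpha$, we also have $n^{-1/(2+\alpha)}\le n^{-1/(2+D)}$. This gives $iii)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mt}]
Assume $i)$, and hence A3$(D)$. For $t,\lambda\in(0,1]$, let $n=\lfloor1/(\lambda t^{2+D})\rfloor\ge1$. If $\mu(B(x,t))\le\lambda t^D$, then $r_n(x)\ge t$. By Markov's inequality and \eqref{eq:sandwich}, such points have total mass at most $2\epsilon_n(\mu)/t\lesssim\lambda^{1/(2+D)}$.

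Conversely, assume \eqref{eq:mt} and take $\epsilon=n^{-g/(1+\alpha+g(2+d))}$. Then
$$\EE(r_n(X)-\epsilon)_+\le\mu(r_n\ge\epsilon)\lesssim(n\epsilon^{2+d})^{-g}=\epsilon^{1+\alpha}.$$
By \eqref{eq:sandwich}, $\epsilon_n(\mu)\lesssim\epsilon$, and Theorem \ref{th:up} applies.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{th:price}]
By monotonicity, $\sum_{j\ge1}a_{2^jn}\le2\sum_{m>n}a_m/m$. By admissibility, $n^{-1/(2+\alpha)}\le2a_{2n}$. Theorem \ref{th:conv} and the bound $\epsilon_n(\mu)\le1$ then give
\begin{equation}\label{eq:epsa}
\sup_{\mu\in\cM(a)}\epsilon_n(\mu)\lesssim\bar a_n,
\end{equation}
and $ii)$ follows from Theorem \ref{th:up}. If $a_{m^2}\ge\theta a_m$, then
$$
\sum_{m>n^2}\frac{a_m}m=\sum_{k>n}\ \sum_{(k-1)^2<m\le k^2}\frac{a_m}m\ge\sum_{k>n}a_{k^2}\frac{2k-1}{k^2}\ge\theta\sum_{k>n}\frac{a_k}k.
$$
For $n\ge2$ we have $(20n)^4\le n^{32}$. Five applications of this bound yield $\bar a_{(20n)^4}\ge\theta^5\bar a_n$, so $i)$ and $ii)$ match.
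\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cons}]
Here $\bar a_n\to0$, and the claim for $\hat\Phi_n$ follows from Theorem \ref{th:price}, $ii)$. Fix $t\in(0,1)$. By \eqref{eq:epsa} and \eqref{eq:sandwich}, there is $m$ such that $\mu(r_m\ge t)\le t$ for all $\mu\in\cM(a)$. If $r_m(x)<t$, then $\mu(B(x,t))\ge1/m$. For $n\ge2mk_n$, Chernoff's bound shows that this ball contains $k_n$ observations with probability at least $1-e^{-n/(8m)}$.

Let $\hat f(x)$ be the average of $2Y_{(i)}(x)-1$ over $i\le k_n$. By \eqref{eq:excess}, the excess risk of $\Phi_{n,k_n}$ is at most
$$\EE|\hat f(X)-f(X)|\le k_n^{-1/2}+t+2\big(t+e^{-n/(8m)}\big).$$
This bound is uniform in $\mu$ and $f$. We let $n\to\infty$, and then $t\to0$.
\end{proof}

\subsection{A technical result}

\begin{lemma}\label{l:point}
Under \textup{A1}, for every $x\in\Omega$,
$$\PP\big(\hat\Phi_n(x)\ne\Phi^*(x)\big)\le2\exp\Big(-\frac{f(x)^2}{64\,r_n(x)^2}\Big).$$
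\end{lemma}

\begin{proof}
Write $r=r_n(x)$. If $|f(x)|<6r$, the right-hand side exceeds $1$. We thus assume $|f(x)|\ge6r$, so that $r\le1/6$.

By definition of $r_n$, the number of observations in $B(x,2r)$ is binomial with mean larger than $1/(4r^2)$. By Chernoff's bound, it is at least $K=\lceil1/(8r^2)\rceil$, except on an event of probability at most $e^{-1/(32r^2)}$. Outside this event, $\rho(x,X_{(K)}(x))<2r\le K^{-1/2}$, and hence $\hat k(x)\ge K$. By \eqref{eq:rule}, all the neighbors that vote are then within distance $\hat k(x)^{-1/2}\le\sqrt8\,r\le|f(x)|/2$ of $x$.

Given $X_1,\dots,X_n$, the integer $\hat k(x)$ is fixed. The variables $\mathrm{sign}(f(x))\,(2Y_{(i)}(x)-1)$, $i\le\hat k(x)$, are independent, take the values $\pm1$, and have mean at least $|f(x)|/2$. By Hoeffding's inequality, their sum is nonpositive with probability at most $e^{-Kf(x)^2/8}\le e^{-f(x)^2/(64r^2)}$. Adding the two probabilities and using $|f(x)|\le1$ completes the proof.
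\end{proof}

\end{document}
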